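\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\DeclareMathOperator{\arcosh}{arcosh}
\newcommand{\R}{\mathbb R}
\newcommand{\Exp}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\BB}{\mathbb B}
\newcommand{\e}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}

\title{Minimax estimation of local entropy for Poisson\\ point processes with location-dependent marks}
\author{Claude}
\date{Autonomous unpublished manuscript}

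\begin{document}
\maketitle

\begin{abstract}
A Poisson point process of known intensity $\lambda\geq1$ is observed in a cube $B\subset\R^d$. Its marks lie on a compact Riemannian manifold of dimension $p$ and have a bounded, H\"older continuous density that varies with the location. At fixed intensity, the local entropy of the marks cannot be estimated consistently at any given location. We show that its distribution over the window can, and that the minimax rate in the Wasserstein distance is $\log\log|B|/\log|B|$ for all dimensions and H\"older exponents. If the density is bounded away from zero and $d\geq\max\{2,p\}$, we determine the rate for all intensities and window sizes. For $\lambda=o(\log|B|)$ we also find sharp asymptotics of the risk for the mean local entropy over large H\"older balls, and the exact exponent of the smallest detectable volume fraction of low-entropy defects.
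\end{abstract}

\section{Introduction}

Shannon's differential entropy \cite{Sha48} of a probability density $u$ on a measure space $(M,\upsilon)$ is
\[
\e(u)=-\int_M u\log u\,d\upsilon .
\]
When $u$ describes the directions of fibres in a composite material, a small value indicates alignment, whatever the preferred direction may be. For this reason Alonso-Ruiz and Spodarev \cite{AS17} proposed to find defects through changes of the \emph{local} entropy of the marks of a Poisson marked point process (MPP). They studied a kernel estimator for identically distributed marks, at fixed intensity and in growing windows. Detection procedures that move a scanning window through the material followed in \cite{AS16,DKM19}.

In this paper the mark density $f_y$ depends on the location $y$, as it does in an inhomogeneous material, and we ask what can be learned about the local entropy $\e(f_y)$. A scanning window has to contain many points, and $f_y$ has to be nearly constant on it. At fixed intensity these requirements are incompatible. A window of bounded size is empty with positive probability, while a large one sees only an average of the densities $f_y$. The need for many points per window is also the practical obstacle reported in \cite{AS16,DKM19}. We show that one can nevertheless estimate the \emph{distribution of the local entropy} over the observation window $B\subset\R^d$,
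\[
\nu_f:=\frac1{|B|}\int_B\delta_{\e(f_y)}\,dy,
\]
which records how much of the material has each degree of disorder.

Entropy estimation from identically distributed observations is well developed; see \cite{PY13} for manifolds, \cite{BSY19} for efficiency and \cite{HJWW20} for minimax rates. Conditional entropy is estimated in \cite{BK18} for a finite response and a fixed joint law, so that the design becomes dense. The closest results to ours concern independent observations, each governed by one scalar parameter. The distribution of these parameters is estimated in \cite{TKV17,VKVK19} for binomial counts and in \cite{MKV21} for Poisson counts, where the rate $\log\log N/\log N$ appears. Cai and Low \cite{CL11} found an exact minimax constant for the mean absolute value of Gaussian means. In our setting the parameter is a density, it changes from each point to the next, and the quantity of interest is a nonsmooth function of it. We know of no earlier minimax result for local entropy.

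Let the marks lie on a compact manifold of dimension $p$ and unit volume, and let $f$ be $s$-H\"older, $0<s\le 1$, with values in $[a,b]$. For intensity $\lambda\geq 1$ put
\begin{equation}\label{eq:K}
\ell:=\log(\lambda|B|),\qquad K:=\frac{\ell}{\log(e+\ell/\lambda)} .
\end{equation}
Our main result, Theorem~\ref{thm:main}, states that the minimax rate for $\nu_f$ in the Wasserstein distance is
\[
\frac1K\,\min\Big\{1,\frac\ell\lambda\Big\}^{s/(2s+d)} .
\]
For $\lambda=O(\ell)$ this needs no further assumption. For larger intensities our upper bound requires $a>0$, $d\geq2$ and $p<d+2s$. The last condition always holds for fibre directions.

For $\lambda=o(\ell)$ the results are sharper. Theorem~\ref{thm:general} bounds the minimax risk for the spatial mean of any bounded continuous functional of $f_y$, from both sides, by errors of best polynomial approximation of degree $(1+o(1))K$. In this sense the whole window is worth as much as the joint law of $K$ marks drawn at one random location. For the mean local entropy with $a=0$, the risk is $\beta(b-1)K^{-2}$ in the limit of large H\"older balls, where $\beta\approx0.227$. With $a>0$ and a large enough ball it is $\big((\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)\big)^{(1+o(1))K}$ (Theorem~\ref{thm:mean}). Neither constant depends on $d$, $p$ or $s$. Theorem~\ref{thm:test} identifies the smallest detectable volume fraction of low-entropy defects as $e^{-(\gamma_*+o(1))K}$, with a geometric formula for $\gamma_*$.

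The duality between polynomial approximation and moment matching that we use goes back to \cite{LNS99,CL11}; see also \cite{HJM19}, and \cite{JVHW15,WY16} for discrete entropy. Matching moments locally after a pilot estimate is an idea from \cite{HJW18}. Our additional tool is an estimator of polynomials of growing degree in $f_y$ whose variance feels the spatial variation of $f$ only through a negligible factor. It combines histograms of different resolutions on Smolyak's sparse index set \cite{Smo63}. Multiresolution $U$-statistics of fixed order appear in \cite{KP96,RLTV08}.

Section~\ref{sec:prelim} describes the model and collects facts on polynomials. Section~\ref{sec:poly} constructs the multiscale estimator. The distribution of the local entropy is treated in Section~\ref{sec:dist}, and the sharp asymptotics in Section~\ref{sec:sharp}.

\section{Preliminaries}\label{sec:prelim}

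We use \cite{LP18} as a reference for Poisson processes and \cite{DL93} for approximation theory.

\subsection{Poisson point processes with location-dependent marks}

Let $(M,g)$ be a compact connected smooth Riemannian manifold of dimension $p\geq1$ without boundary, with geodesic distance $d_g$. We scale $g$ so that the Riemannian measure $\upsilon$ has mass one. The window is $B=[0,n)^d$ with $n\in\mathbb N$, and the intensity $\lambda\geq1$ is known. We observe a Poisson process $\Psi=\{(Y_i,\xi_i)\}$ on $B\times M$ with intensity measure $\lambda f(y,\eta)\,dy\,\upsilon(d\eta)$, and write $f_y=f(y,\cdot)$. Fix $0\leq a<1<b$, $0<s\leq1$ and $L>0$. The class $\cC$ consists of all $f$ such that

\medskip\noindent
(f1) $a\leq f\leq b$ and $\int_Mf_y\,d\upsilon=1$ for all $y\in B$,

\noindent
(f2) $|f(y,\eta)-f(y',\eta')|\leq L\big(\|y-y'\|^s+d_g(\eta,\eta')^s\big)$.

\medskip\noindent
Thus the $Y_i$ form a homogeneous Poisson process, and given them the marks are independent with densities $f_{Y_i}$. Where it is stated, we also assume

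\medskip\noindent
(f3) $a>0$.

\medskip
All limits refer to sequences $(\lambda,n)$ along which $\ell\to\infty$. Note that $\ell/\log(e+\ell)\leq K\leq\ell$, and that $\log|B|=\ell-O(\log \ell)$ if $\lambda=O(\ell)$. Positive constants $c,C$ may change from line to line and depend on $M,d,a,b,s,L$, but not on $\lambda$, $n$ or $f$. Estimators may be randomized.

\begin{ex}
The directions of unoriented fibres, and the normals of lamellae, lie in the projective space of dimension $p=d-1$. If $f_y$ is a rotated copy of one density, with a rotation depending on $y$, then $\nu_f$ is a point mass although the material is not homogeneous. The field $f$ may also be random with paths in $\cC$, which makes the marks dependent. Our upper bounds then apply conditionally on $f$, without stationarity or mixing.
\end{ex}

Lower bounds will use two priors on $\cC$. Let $\Pro_0,\Pro_1$ be the resulting laws of $\Psi$, and let a real parameter $t(f)$ have mean $t_i$ and standard deviation $\varsigma_i$ under prior $i$. Since $|\hat t-t_0|+|\hat t-t_1|\geq|t_1-t_0|$, every estimator $\hat t$ satisfies
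\begin{equation}\label{eq:twopriors}
\sup_{f\in\cC}\Exp|\hat t-t(f)|\geq\tfrac12|t_1-t_0|\big(1-d_{TV}(\Pro_0,\Pro_1)\big)-\max\{\varsigma_0,\varsigma_1\}.
\end{equation}

\subsection{Space of mark densities}

Let $\BB$ be the space of bounded Borel functions on $M$ with the supremum norm. Let $\cD\subset\BB$ be the set of probability densities with values in $[a,b]$, and $\cF\subset\cD$ the subset of those that are $s$-H\"older with constant $L$. The set $\cF$ is convex and compact, and it contains the constant $1$. With $\psi(x):=-x\log x$, the entropy $\e(u)=\int\psi(u)\,d\upsilon$ is a continuous concave map from $\cD$ to $[-\log b,0]$. For $\Phi\colon\cD\to\R$ we write
\[
\|\Phi\|_\cD:=\sup_\cD|\Phi|,\qquad \overline\Phi_f:=\frac1{|B|}\int_B\Phi(f_y)\,dy .
\]

A \emph{polynomial} of degree at most $k$ on a real normed space is a function $P(z)=\sum_{m=0}^kA_m(z,\ldots,z)$ with bounded symmetric $m$-linear forms $A_m$. We put $[P]:=\max_m\|A_m\|$. The error of best uniform approximation of $\Phi$ on a set $\mathcal A$ by such polynomials is denoted by $E_k(\Phi;\mathcal A)$. The following facts are classical.

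\medskip\noindent
(P1) (Hahn--Banach, Riesz.) If $\mathcal A$ is compact and $\Phi$ is continuous, there are probability measures $\mu_0,\mu_1$ on $\mathcal A$ with $\int\Phi\,d(\mu_1-\mu_0)=2E_k(\Phi;\mathcal A)$ that \emph{match to order $k$}, i.e.\ give the same integral to each polynomial of degree at most $k$.

\noindent
(P2) (Jackson.) If $\varphi^{(r-1)}$ is $1$-Lipschitz, then $E_k(\varphi;[-1,1])\leq C_rk^{-r}$ for $k\geq r$.

\noindent
(P3) (Bernstein.) $E_k(|x|;[-1,1])\geq c/k$. If $\varphi$ is holomorphic inside the ellipse with foci $\pm1$ and sum of semiaxes $e^\gamma$, then $E_k(\varphi;[-1,1])\leq e^{-(\gamma-o(1))k}$.

\noindent
(P4) (Ibragimov \cite{Ibr46}, see also \cite{JVHW15}.) The numbers $\beta_k:=E_k(\psi;[0,1])$ satisfy $k^2\beta_k\to\beta\in(0,\infty)$. Numerically, $\beta\approx0.227$.

\begin{lemma}\label{lem:coef}
For every polynomial $P$ on $\BB$ of degree at most $k$ there is another one, $\tilde P$, of degree at most $k$, with $\tilde P=P$ on $\cD$ and $[\tilde P]\leq C^k\|P\|_\cD$.
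\end{lemma}
\begin{proof}
Put $\tilde P(v):=P(1+v-\int v\,d\upsilon)$ and $r:=\frac12\min\{1-a,b-1\}$. For $\|v\|\leq1$, the polynomial $t\mapsto\tilde P(trv)$ is bounded by $\|P\|_\cD$ on $[-1,1]$. Its coefficients are therefore at most $(1+\sqrt2)^k\|P\|_\cD$ in absolute value. This bounds the forms of $\tilde P$ on the diagonal, and polarization costs a factor $m^m/m!\leq e^m$.
\end{proof}

\section{Multiscale estimator of polynomials of the mark density}\label{sec:poly}

We formulate the construction for fields with values in a normed space, because Section~\ref{sec:dist} applies it in two different spaces.

\subsection{The estimator}

For $j\geq0$ let $Q_j(y)$ be the dyadic cube of side $2^{-j}$ containing $y$. Let $M_j(\eta)$ be the cell containing $\eta$ in a Voronoi partition of $M$ generated by a maximal $2^{-j}$-separated set. Such a cell has diameter at most $2^{1-j}$ and measure at least $c2^{-jp}$. Define
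\[
\hat f_j(y,\eta):=\frac{\Psi(Q_j(y)\times M_j(\eta))}{\lambda2^{-jd}\,\upsilon(M_j(\eta))},\qquad D:=d+p,\qquad \Lambda_j:=\lambda2^{-jD},\qquad \omega_j:=\frac{j+1}{\Lambda_j}.
\]
Bernstein's inequality for Poisson sums says that if $|\varphi|\leq H$ and $S=\sum_{X\in\Psi}\varphi(X)$ has variance at most $V$, then $|S-\Exp S|\leq\sqrt{2Vt}+Ht$ with probability at least $1-2e^{-t}$. Hence
\begin{equation}\label{eq:bern}
\Pro\Big(|\hat f_j(y,\eta)-\Exp\hat f_j(y,\eta)|>C\big(\sqrt{t/\Lambda_j}+t/\Lambda_j\big)\Big)\leq2e^{-t}.
\end{equation}
By (f2) and a union bound over the at most $C2^{jp}$ cells,
\begin{equation}\label{eq:hist}
\|\Exp\hat f_j(y,\cdot)-f_y\|\leq C2^{-js},\qquad \Exp\|\hat f_j(y,\cdot)-\Exp\hat f_j(y,\cdot)\|^2\leq C(\omega_j+\omega_j^2).
\end{equation}

More generally, let $z(y)$, $y\in B$, be an unknown field with values in a normed space, and let $\cQ$ be a partition of $B$ into congruent dyadic cubes. Suppose that we have approximations
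\[
Z_j(y)=\sum_{X\in\Psi}H_j(y,X)-z_0(y),\qquad j\geq0 .
\]
Here $H_j$ and $z_0$ are known measurable maps with finitely many values, and $H_j(y,\cdot)$ vanishes outside $Q\times M$ when $y\in Q\in\cQ$. We assume that, for all $y$ and $j$,

\medskip\noindent
(Z1) $\|z(y)\|\leq C_0$ and $\|\Exp Z_j(y)-z(y)\|\leq C_02^{-js}$,

\noindent
(Z2) $\Exp\|Z_j(y)-\Exp Z_j(y)\|^2\leq C_0^{j+1}\sigma^2$.

\medskip
Put $\Delta_0:=Z_0$ and $\Delta_j:=Z_j-Z_{j-1}$. For an $m$-linear form $A$, define $A^{\neq}(\Delta_{j_1},\ldots,\Delta_{j_m})$ by inserting the sums over $\Psi$, expanding by multilinearity, and deleting every term in which a point of $\Psi$ occurs more than once. Let $P_y$ be polynomials of degree at most $k$, with forms $A_{m,y}$, such that $y\mapsto P_y$ is measurable with finitely many values. For $J\in\mathbb N$ our estimator is
\begin{equation}\label{eq:est}
\widehat P:=\frac1{|B|}\int_B\ \sum_{m=0}^k\ \sum_{j_1+\cdots+j_m\leq J}A_{m,y}^{\neq}\big(\Delta_{j_1}(y),\ldots,\Delta_{j_m}(y)\big)\,dy .
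\end{equation}
Only the sum of the resolutions is restricted. A few points in each term may thus have to be very close to $y$, while most need only be moderately close.

\subsection{Error bounds}

\begin{thm}\label{thm:poly}
Assume (Z1) and (Z2), and put $w_Q:=|B|^{-1}\int_Q[P_y]\,dy$. There is $C=C(C_0,s)$ such that for all $k,J\geq1$,
\[
\Exp\Big|\widehat P-\frac1{|B|}\int_BP_y(z(y))\,dy\Big|\leq C^k2^{-sJ/2}\sum_{Q\in\cQ}w_Q+C^{k+J}(1+k\sigma^2)^{k/2}\Big(\sum_{Q\in\cQ}w_Q^2\Big)^{1/2}.
\]
\end{thm}

When $\lambda=o(\ell)$ we have $K=o(\ell)$, and we set
\begin{equation}\label{eq:kminus}
k_-:=\big\lfloor\big(1-(K/\ell)^{1/4}\big)K\big\rfloor\sim K,\qquad\rho:=\exp\big(-\tfrac s4\sqrt{K\ell}\big).
\end{equation}
Note that $C^K\rho\to0$ for every constant $C$.

\begin{cor}\label{cor:poly}
There is $c_0>0$ such that, for large $\ell$, every polynomial $P$ on $\BB$ of degree at most $k$ admits an estimator $\widehat P$ with the following properties for all $f\in\cC$.
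\begin{enumerate}
\item[(i)] If $\lambda=O(\ell)$ and $k=\lfloor c_0K\rfloor$, then $\Exp|\widehat P-\overline P_f|\leq e^{-k}\|P\|_\cD$.
\item[(ii)] If $\lambda=o(\ell)$ and $k=k_-$, then $\Exp|\widehat P-\overline P_f|\leq\rho\|P\|_\cD$, and $\widehat P$ does not depend on $s$ or $L$.
\end{enumerate}
\end{cor}

We first bound a single term of \eqref{eq:est}, suppressing $y$ in the notation.

\begin{lemma}\label{lem:chaos}
Let $A$ be a bounded $m$-linear form, $m\leq k$, and $W:=A^{\neq}(\Delta_{j_1},\ldots,\Delta_{j_m})$. Then $\Exp W=A(\Exp\Delta_{j_1},\ldots,\Exp\Delta_{j_m})$ and
\[
(\Exp W^2)^{1/2}\leq\|A\|\prod_{i=1}^m\Big(\|\Exp\Delta_{j_i}\|+\big(k\,\Exp\|\Delta_{j_i}-\Exp\Delta_{j_i}\|^2\big)^{1/2}\Big).
\]
\end{lemma}
\begin{proof}
Let $G_0:=H_0$ and $G_j:=H_j-H_{j-1}$. For $S\subset\{1,\ldots,m\}$, let $\varphi_S((x_i)_{i\in S})$ be the value of $A$ with $G_{j_i}(x_i)$ in the arguments $i\in S$ and $\Exp\Delta_{j_i}$ in the others. The pathwise formula for the multiple Wiener--It\^o integrals $I_r$ of $\Psi$ \cite[Chapter 12]{LP18} gives
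\[
W=\sum_SI_{|S|}(\varphi_S).
\]
For $r=|S|\geq1$ the summand is centred, with second moment at most $r!\,\|\varphi_S\|_2^2\leq k^r\|\varphi_S\|_2^2$. The norm is taken with respect to the $r$-th power of the intensity measure.

Now apply the variance formula for Poisson sums in each variable separately. It shows that $\|\varphi_S\|_2^2$ is the second moment of $A$ evaluated at \emph{independent} copies of $\Delta_{j_i}-\Exp\Delta_{j_i}$ for $i\in S$, and at $\Exp\Delta_{j_i}$ for $i\notin S$. Therefore
\[
\|\varphi_S\|_2^2\leq\|A\|^2\prod_{i\in S}\Exp\|\Delta_{j_i}-\Exp\Delta_{j_i}\|^2\prod_{i\notin S}\|\Exp\Delta_{j_i}\|^2 .
\]
Summing the $L^2$ norms over $S$ gives the stated product.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
By (Z1), $\|\Exp\Delta_j\|\leq C2^{-js}$ and $\sum_j\Exp\Delta_j=z$. By Lemma~\ref{lem:chaos}, the bias of the part of degree $m$ at $y$ is at most
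\[
[P_y]\,C^m\sum_{j_1+\cdots+j_m>J}2^{-s(j_1+\cdots+j_m)}\leq[P_y]\,2^{-sJ/2}\Big(\frac{C}{1-2^{-s/2}}\Big)^m .
\]
This yields the first term of the bound. By (Z2) and Lemma~\ref{lem:chaos}, each summand in \eqref{eq:est} has $L^2$ norm at most $[P_y]C^{k+J}(1+\sigma\sqrt k)^k$. There are at most $(k+1)2^{k+J}$ summands. By Minkowski's inequality, the contribution of a cube $Q$ has $L^2$ norm at most $w_QC^{k+J}(1+k\sigma^2)^{k/2}$. The contributions of different cubes are independent, which gives the second term.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Take $z(y)=f_y$, $Z_j(y)=\hat f_j(y,\cdot)$, the partition into unit cubes, and $P_y=\tilde P$ from Lemma~\ref{lem:coef}. By \eqref{eq:hist}, (Z1) and (Z2) hold with $\sigma^2=1/\lambda$. Since $1+k/\lambda\leq e+\ell/\lambda=e^{\ell/K}$, the error is at most
\[
\|P\|_\cD\Big(C^k2^{-sJ/2}+C^{k+J}\exp\Big(\frac{k\ell}{2K}-\frac\ell2+O(\log\ell)\Big)\Big).
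\]
For (i), let $J$ be a multiple of $k$ so large that the first summand is at most $e^{-2k}$. If $c_0$ is small, the second is at most $e^{-\ell/4}\leq e^{-2k}$. For (ii), let $J=\lceil\sqrt{K\ell}\rceil$. The first summand is $o(\rho)$, because $k=o(J)$ and $\frac12\log2>\frac14$. The second is at most $\exp\big(O(\sqrt{K\ell})-\frac12K^{1/4}\ell^{3/4}\big)=o(\rho)$.
\end{proof}

\section{Distribution of the local entropy}\label{sec:dist}

For measures of equal finite mass on a bounded interval, the Wasserstein distance $W_1(\nu,\nu')$ is the supremum of $\int\varphi\,d(\nu-\nu')$ over $1$-Lipschitz functions $\varphi$. We study the minimax risk
\[
\cR_W:=\inf_{\hat\nu}\sup_{f\in\cC}\Exp\,W_1(\hat\nu,\nu_f).
\]

\subsection{The minimax rate}

\begin{thm}\label{thm:main}
Let $r(\lambda,B):=K^{-1}\min\{1,\ell/\lambda\}^{s/(2s+d)}$. For large $\ell$ we have $\cR_W\geq c\,r(\lambda,B)$. Conversely, $\cR_W=O(r(\lambda,B))$ in each of the following cases:
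\begin{enumerate}
\item[(a)] $\lambda=O(\ell)$;
\item[(b)] (f3) holds, $d\geq2$ and $p<d+2s$, with no restriction on $\lambda\geq1$.
\end{enumerate}
\end{thm}

\begin{cor}
For fixed $\lambda$ and $|B|\to\infty$,
\[
\cR_W\asymp\frac{\log\log|B|}{\log|B|}.
\]
In case (b), for fixed $B$ and $\lambda\to\infty$, we have $\cR_W\asymp\lambda^{-s/(2s+d)}(\log\lambda)^{-(s+d)/(2s+d)}$.
\end{cor}

\subsection{Proof of Theorem~\ref{thm:main}}

The first lemma recovers a measure from its cosine moments. The inequality behind it is known, see e.g.\ \cite{MMRS25}.

\begin{lemma}\label{lem:moments}
Let $\nu$ be a measure on $[0,\pi]$ of known mass $m$, and let $\hat\theta_r$ estimate $\theta_r:=\int\cos(rx)\,\nu(dx)$ for $1\leq r\leq N$. From these estimates one can construct a measure $\hat\nu$ of mass $m$ with
\[
W_1(\hat\nu,\nu)\leq\frac{Cm}N+C\Big(\sum_{r=1}^N\frac{(\hat\theta_r-\theta_r)^2}{r^2}\Big)^{1/2}.
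\]
\end{lemma}
\begin{proof}
Let $\hat\nu$ be a measurably chosen minimizer of $\sum_rr^{-2}(\hat\theta_r-\int\cos(rx)\,d\hat\nu)^2$ among measures of mass $m$ on $[0,\pi]$. Extend a $1$-Lipschitz function $\varphi$ evenly and periodically, and convolve it with a Jackson kernel. The result is a $1$-Lipschitz cosine polynomial $\sum_{r\leq N}c_r\cos(rx)$ within $C/N$ of $\varphi$. Parseval's identity gives $\sum r^2c_r^2\leq2$. The claim follows from the Cauchy--Schwarz inequality and the minimality of $\hat\nu$.
\end{proof}

After an affine change of variable the lemma applies to any fixed interval. It then requires the integrals of $N$ functions $\cos(tx+\phi)$, where $t$ is a fixed multiple of $r$. The next lemma shows that, although entropy is not smooth, frequency $t$ costs only a degree of order $t$.

\begin{lemma}\label{lem:cos}
There is $c>0$ such that for large $k$, all $0\leq t\leq ck$ and all $\phi\in\R$,
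\[
E_k\big(\cos(t\e+\phi);\cD\big)\leq C(1+t)k^{-3/2}.
\]
\end{lemma}
\begin{proof}
By (P4) there are polynomials $q_j$ of degree at most $2^j$ within $C4^{-j}$ of $\psi$ on $[0,b]$. Put $q_{-1}=0$ and $S_j(u):=\int(q_j-q_{j-1})(u)\,d\upsilon$. Then $|S_j|\leq C'4^{-j}$ on $\cD$. Choose $j_*$ with $k^{3/4}\leq2^{j_*}<2k^{3/4}$. On $\cD$,
\[
\Big|e^{it\e}-\prod_{j=0}^{j_*}e^{itS_j}\Big|\leq Ctk^{-3/2}.
\]
Replace the $j$-th exponential by its Taylor polynomial of degree $m_j-1$, where $m_j:=\lceil e^2C't4^{-j}+3\log k\rceil$. Since $S_j$ is real, the error is at most $|tS_j|^{m_j}/m_j!\leq e^{-m_j}\leq k^{-3}$. All factors have modulus one, so the product changes by at most $(1+k^{-3})^{j_*+1}-1\leq k^{-2}$. The new product has degree at most
\[
\sum_{j\leq j_*}2^j(m_j-1)\leq2e^2C't+12k^{3/4}\log k\leq k
\]
if $c$ is small and $k$ is large. Multiply it by $e^{i\phi}$ and take the real part.
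\end{proof}

\begin{proof}[Proof of the upper bound in case (a)]
Let $k=\lfloor c_0K\rfloor$, and let $N$ be the integer part of a small multiple of $k$. For $r\leq N$, Lemma~\ref{lem:cos} gives a polynomial $P_r$ with $\|P_r\|_\cD\leq2$ whose spatial mean is within $Crk^{-3/2}$ of the $r$-th cosine moment of $\nu_f$. Estimate these means by Corollary~\ref{cor:poly}(i) and apply Lemma~\ref{lem:moments}. We obtain
\[
\Exp\,W_1(\hat\nu,\nu_f)\leq\frac CN+C(Nk^{-3})^{1/2}+CNe^{-k}\leq\frac CK.\qedhere
\]
\end{proof}

For the rest of this section, let $j_1=0$ if $\lambda\leq\ell$. Otherwise let $j_1$ be the largest integer with $\lambda2^{-j_1(2s+d)}\geq\ell$. Put $h:=2^{-j_1}$ and $\delta:=h^s$. Then
\begin{equation}\label{eq:scales}
r(\lambda,B)\asymp\frac\delta K,\qquad\lambda h^d\delta^2\asymp\min\{\lambda,\ell\},\qquad|B|h^{-d}\leq e^\ell,\qquad |B|h^{-\eps}\geq e^{c_\eps\ell}.
\end{equation}
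The last inequality holds for each $\eps>0$ and large $\ell$, because $|B|\geq1$ and $h^{-1}\geq\frac12(\lambda/\ell)^{1/(2s+d)}$.

\begin{proof}[Proof of the upper bound in case (b)]
By case (a) we may assume that $\lambda\geq C_1\ell$ for a large constant $C_1$. Then $K\asymp\ell$, and $\delta$ is as small as we wish. The constants below do not depend on $C_1$. Since $p<d+2s$, we can fix $\alpha\in(\frac12,1)$ with $\alpha D<s+d$. Put $j_0:=\lceil\alpha j_1\rceil\leq j_1$, and let $\cQ$ consist of the cubes of side $2^{-j_0}$. We have $\Lambda_{j_0}\geq c\,\ell\delta^{-1}2^{j_1(s+d-\alpha D)}$ and $\alpha d>1\geq s$. Hence
\begin{equation}\label{eq:twoscales}
\omega_{j_0+j}\leq C^{j+1}\frac\delta\ell\quad(j\geq0),\qquad\delta\,\#\cQ\geq|B|h^{s-\alpha d}\geq e^{c\ell}.
\end{equation}
Split $\Psi$ at random into three independent processes of intensity $\lambda/3$. In the statistics computed from them, we replace $\lambda$ by $\lambda/3$.

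\emph{Step 1: pilot estimates.} Let $u_y$ be the histogram $\hat f_{j_0}(y,\cdot)$ of the first process, truncated to $[a,b]$. It is constant in $y$ on each $Q\in\cQ$, and $|\log u_y|\leq C$ by (f3). Conditionally on the first process, consider the cross-entropy and its estimators
\[
x(y):=-\int_Mf_y\log u_y\,d\upsilon,\qquad\hat x_j(y):=-\frac{2^{jd}}\lambda\sum_{i:\,Y_i\in Q_j(y)}\log u_y(\xi_i),\quad j\geq j_1 .
\]
The bias of $\hat x_j$ is at most $C2^{-js}$. Its variance and the absolute values of its summands are at most $C2^{jd}/\lambda\leq C2^{(j-j_1)d}\delta^2/\ell$. Let $x_0$ be $\hat x_{j_1}$ computed from the second process. In $\R\times\BB$ with the maximum norm, define
\[
z(y):=\Big(\frac{x(y)-x_0(y)}\delta,\ \frac{f_y-u_y}{\sqrt\delta}\Big).
\]
Each pilot involves at most $Ce^\ell$ cells, and $2^{-j_0s}\leq\sqrt\delta$. Use \eqref{eq:bern} and Bernstein's inequality with $t=3\ell$, together with \eqref{eq:hist} and \eqref{eq:twoscales}. They give a constant $R$ such that $\sup_y\|z(y)\|\leq R$ outside an event of probability $Ce^{-2\ell}$. Our estimator will be supported in $[-\log b,0]$, so this event contributes $o(\delta/\ell)$ to the risk. From now on we condition on pilots for which the bound holds.

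From the third process compute
\[
Z_j(y):=\Big(\frac{\hat x_{j_1+j}(y)-x_0(y)}\delta,\ \frac{\hat f_{j_0+j}(y,\cdot)-u_y}{\sqrt\delta}\Big).
\]
By the bounds on $\hat x_j$, \eqref{eq:hist} and \eqref{eq:twoscales}, conditions (Z1) and (Z2) hold with $\sigma^2=1/\ell$.

\emph{Step 2: entropy as an analytic function of $z$.} Write $x_0(y)-1+\int u_y\,d\upsilon=\delta(q(y)+\vartheta(y))$ with $q(y)\in\mathbb Z$ and $\vartheta(y)\in[0,1)$. Both numbers are known. With $\pi_0(t):=(1+t)\log(1+t)-t$ we have the identity
\[
\e(f_y)=\delta\big(q(y)+F_y(z(y))\big),\qquad F_y(w,v):=\vartheta(y)+w-\frac1\delta\int_Mu_y\,\pi_0\Big(\frac{\sqrt\delta\,v}{u_y}\Big)d\upsilon .
\]
Choose $C_1$ so that $2R\sqrt\delta\leq a/2$. For complex $|t|\leq\frac12$ we have $|\pi_0(t)|\leq|t|^2$. Hence, for $\|z\|\leq2R$, the function $\zeta\mapsto F_y(\zeta z)$ is holomorphic on the closed unit disc and bounded there by $C_2:=1+2R+4R^2/a$.

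Let $t\geq0$. By Cauchy's estimate, the homogeneous term of degree $m$ in the power series of $\cos(tF_y(z)+\phi)$ is at most $e^{C_2t}(\|z\|/2R)^m$ in absolute value. For $C_2t\leq k/10$, the Taylor polynomial $P_y$ of degree $k$ therefore has error at most $e^{C_2t}2^{-k}\leq e^{-k/2}$ on $\{\|z\|\leq R\}$. By polarization, $[P_y]\leq C^k$.

\emph{Step 3: local moment matching.} For $i\in\mathbb Z$ let $B_i:=\{y:q(y)=i\}$. At most $C/\delta$ of these sets are nonempty. Let $\nu_i$ be the image of the measure $dy/|B|$ on $B_i$ under $y\mapsto F_y(z(y))$. It lives on $[-C_2,C_2]$ and has known mass $|B_i|/|B|$. Estimate $\int\cos(tx+\phi)\,\nu_i(dx)$ by \eqref{eq:est} with the polynomials $\mathbf 1_{B_i}(y)P_y$. The Cauchy--Schwarz inequality and \eqref{eq:twoscales} give
\[
\sum_i\Big(\sum_{Q\in\cQ}\frac{|Q\cap B_i|^2}{|B|^2}\Big)^{1/2}\leq\Big(\frac C{\delta\,\#\cQ}\Big)^{1/2}\leq Ce^{-c\ell}.
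\]
By Theorem~\ref{thm:poly}, for each frequency the expected errors summed over $i$ are at most
\[
e^{-k/2}+C^k2^{-sJ/2}+C^{k+J}e^{-c\ell},\qquad k\leq\ell .
\]
Take $J$ to be a large multiple of $k$, and then $k=\lfloor c'\ell\rfloor$ with $c'$ small. The sum is at most $3e^{-k/2}$. Lemma~\ref{lem:moments}, with $N$ a small multiple of $k$, yields measures $\hat\nu_i$ with
\[
\sum_i\Exp\,W_1(\hat\nu_i,\nu_i)\leq C/k+Cke^{-k/2}\leq C/\ell.
\]
Finally, map $\hat\nu_i$ by $x\mapsto\delta(i+x)$, add the images, and project onto $[-\log b,0]$. The same operations applied to the $\nu_i$ give $\nu_f$. The risk is therefore at most $C\delta/\ell$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Fix a smooth function $v\neq0$ with $\int v\,d\upsilon=0$, so small that $\|v\|\leq\frac12$ and $1+xv\in\cF$ for $|x|\leq1$. The function $\Gamma(x):=\e(1+xv)$ is smooth and strictly concave, with $\Gamma'(0)=0$. Put $\tau:=\Gamma(\frac12)$. For $|t|\leq\frac12$,
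\begin{equation}\label{eq:kink}
|\Gamma(\tfrac12+t)-\tau|=|\Gamma'(\tfrac12)|\,|t|+\Gamma_1(t),
\end{equation}
where $\Gamma'(\frac12)\neq0$ and $\Gamma_1$ has a Lipschitz derivative.

Fix a smooth function $\chi\geq0$, not identically zero, with compact support in $(0,1)^d$. For each dyadic cube $Q\subset B$ of side $h$, let $\chi_Q$ be its copy rescaled to $Q$, and set
\[
f_y:=1+\big(\tfrac12+\delta\,\Theta_Q\chi_Q(y)\big)v,\qquad y\in Q,\quad\Theta_Q\in[-1,1].
\]
If $\chi$ and its gradient are small enough, then $f\in\cC$, because $\delta\min\{1,\|y-y'\|/h\}\leq\|y-y'\|^s$. Let $k=\lceil A_0K\rceil$ with a large constant $A_0$. By (P1) and (P3) there are $\mu_0,\mu_1$ on $[-1,1]$ that match to order $k$ and satisfy $\int|\theta|\,d(\mu_1-\mu_0)\geq c/k$. Under prior $i$, the $\Theta_Q$ are independent with law $\mu_i$.

Consider $t(f):=\int|x-\tau|\,\nu_f(dx)$. Any $\hat\nu$ provides an estimator of $t(f)$ with error at most $W_1(\hat\nu,\nu_f)$. By \eqref{eq:kink} and (P2), the prior means of $t(f)$ differ by at least $c\delta/k-C\delta^2/k^2$. By \eqref{eq:scales}, the prior standard deviations are at most $C\delta(|B|h^{-d})^{-1/2}=o(\delta/k)$.

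It remains to show that $d_{TV}(\Pro_0,\Pro_1)\to0$. In one cube, the likelihood ratio of $\Theta_Q=\theta$ against $\Theta_Q=0$ is
\[
\mathcal L_\theta=\prod_{i:\,Y_i\in Q}\Big(1+\theta\,\frac{\delta\chi_Q(Y_i)v(\xi_i)}{1+v(\xi_i)/2}\Big).
\]
Since $\int v\,d\upsilon=0$, the Poisson generating functional gives $\Exp[\mathcal L_\theta\mathcal L_{\theta'}]=e^{\theta\theta'V}$ under $\Theta_Q=0$, where $0<V\leq C\lambda h^d\delta^2\leq C\min\{\lambda,\ell\}$. With $x=\ell/\lambda$ we have $k/V\geq cA_0\max\{1,x\}/\log(e+x)$. Thus $eV/k\leq\frac12(e+x)^{-1/2}$ if $A_0$ is large, and
\[
\Exp\Big(\int\mathcal L_\theta\,d(\mu_1-\mu_0)\Big)^2=\sum_{m>k}\frac{V^m}{m!}\Big(\int\theta^m\,d(\mu_1-\mu_0)\Big)^2\leq4\Big(\frac{eV}k\Big)^k\leq4e^{-A_0\ell/2}.
\]
There are at most $e^\ell$ independent cubes, so $d_{TV}(\Pro_0,\Pro_1)\leq e^{\ell-A_0\ell/4}\to0$ for $A_0>4$. Now \eqref{eq:twopriors} gives $\cR_W\geq c\delta/K$.
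\end{proof}

\begin{rem}
For $\lambda\leq\ell$, the fields in the lower bound are bounded away from zero and have uniformly bounded derivatives of each order. Hence neither (f3) nor higher smoothness improves the rate in this range.
\end{rem}

\begin{rem}
At fixed intensity the upper bound also allows abrupt changes. Replace (f2) by the condition $|B|^{-1}\iint|\Exp\hat f_j-f|\,d\upsilon\,dy\leq L2^{-js}$ for all $j$. This holds, for a suitable $L$, if $f$ is uniformly H\"older between interfaces whose $t$-neighbourhoods have volume at most $Ct|B|$. Let $i=\lceil2s^{-1}\log_2K\rceil$. Apply Theorem~\ref{thm:poly} with $z(y)=\Exp\hat f_i(y,\cdot)\in\cD$, with $Z_j=\hat f_i$ for all $j$, and with $\sigma^2=K^C$. Since $K\log K=O(\ell)$, Corollary~\ref{cor:poly}(i) holds for the field $z$ with a smaller $c_0$. Since $\psi$ is $\frac12$-H\"older, replacing $f_y$ by $z(y)$ moves $\nu_f$ by at most $C2^{-is/2}\leq C/K$. The proof of case (a) then gives the rate $1/K$ again.
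\end{rem}

\section{Sharp asymptotics at moderate intensity}\label{sec:sharp}

Throughout this section $\lambda=o(\ell)$, or equivalently $\lambda=o(\log|B|)$. This includes fixed intensity, where $K\sim\log|B|/\log\log|B|$.

\subsection{Theoretical results}

For a bounded continuous functional $\Phi\colon\cD\to\R$, let $\cR(\Phi):=\inf_{\hat\Phi}\sup_{f\in\cC}\Exp|\hat\Phi-\overline\Phi_f|$. Recall $k_-$ and $\rho$ from \eqref{eq:kminus}. For $\eps\in(0,1)$ put $k_+:=\lceil(1+\eps)K\rceil$.

\begin{thm}\label{thm:general}
Let $\lambda=o(\ell)$ and $\eps\in(0,1)$. For large $\ell$, every bounded continuous $\Phi\colon\cD\to\R$ satisfies
\[
(1-\eps)E_{k_+}(\Phi;\cF)-\rho\|\Phi\|_\cD\ \leq\ \cR(\Phi)\ \leq\ E_{k_-}(\Phi;\cD)+4\rho\|\Phi\|_\cD .
\]
\end{thm}

The lower bound rests on the following construction. Take a smooth function with values in $[0,1]$ and compact support in $(0,1)^d$, equal to one on a set of volume greater than $1-\eps/4$. Pack $B$ with $\lfloor n/r\rfloor^d$ cubes $Q$ of side $r$, and let $\chi_Q$ be the copy of this function rescaled to $Q$. Given a probability measure $\mu$ on $\cF$, draw independent $U_Q$ with law $\mu$ and put
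\begin{equation}\label{eq:prior}
f_y:=1+\sum_Q\chi_Q(y)(U_Q-1).
\end{equation}
Then $f_y\in\cF$ and $\|f_y-f_{y'}\|\leq b\min\{1,C_\eps\|y-y'\|/r\}$. We fix $r$, independently of $\lambda$ and $n$, so large that $f\in\cC$. For large $\ell$, the set where some $\chi_Q$ equals one has volume at least $(1-\eps/4)|B|$.

\begin{lemma}\label{lem:match}
If $\mu_0$ and $\mu_1$ match to order $k_+$, the corresponding priors \eqref{eq:prior} satisfy $d_{TV}(\Pro_0,\Pro_1)\to0$, uniformly in $\mu_0,\mu_1$.
\end{lemma}
\begin{proof}
The locations have the same law under both priors. Given that $Q$ contains exactly the points $y_1,\ldots,y_m$, their marks have joint density
\[
\int_\cF\ \prod_{j=1}^m\big(1+\chi_Q(y_j)(u(\eta_j)-1)\big)\,\mu_i(du).
\]
The integrand is a polynomial in $u$ of degree at most $m$. Hence $\Pro_0$ and $\Pro_1$ coincide on the event that no cube contains more than $k_+$ points. The complement has probability at most $|B|(e\lambda r^d/k_+)^{k_+}$. Since $\ell/\lambda\to\infty$, we have $\log(k_+/(e\lambda r^d))\sim\log(e+\ell/\lambda)=\ell/K$. The probability is thus at most $e^{-(\eps-o(1))\ell}$.
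\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Choose $P$ of degree at most $k_-$ with $\|\Phi-P\|_\cD\leq E_{k_-}(\Phi;\cD)+\rho\|\Phi\|_\cD$. Then $\|P\|_\cD\leq3\|\Phi\|_\cD$, and Corollary~\ref{cor:poly}(ii) gives the upper bound.

For the lower bound, write $E=E_{k_+}(\Phi;\cF)$ and take $\mu_0,\mu_1$ from (P1). For $t\in[0,1]$, the map $u\mapsto1+t(u-1)$ is affine and sends $\cF$ into itself. Therefore
\[
\Big|\int\Phi(1+t(u-1))\,(\mu_1-\mu_0)(du)\Big|\leq2E,
\]
and for $t=1$ the integral equals $2E$. Under the priors \eqref{eq:prior}, the means of $\overline\Phi_f$ consequently differ by at least $2E(1-\eps/2)$. The standard deviations are at most $\|\Phi\|_\cD(r^d/|B|)^{1/2}\leq\rho\|\Phi\|_\cD$. Apply \eqref{eq:twopriors} and Lemma~\ref{lem:match}.
\end{proof}

\subsection{Application to entropy}

The mean local entropy $\overline\e_f$ is the conditional entropy of a mark given its location. When $f_y$ does not depend on $y$, it is the quantity estimated in \cite{AS17}.

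\begin{thm}\label{thm:mean}
Let $\lambda=o(\ell)$.
\begin{enumerate}
\item[(i)] If $a=0$, then $\limsup K^2\cR(\e)\leq\beta(b-1)$ for every $L$, and
\[
\lim_{L\to\infty}\ \liminf_{\ell\to\infty}K^2\,\cR(\e)=\beta(b-1).
\]
\item[(ii)] If $a>0$ and $L\geq L_0(M,a,b,s)$, then
\[
\cR(\e)=e^{-(\gamma+o(1))K},\qquad\gamma:=\log\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}.
\]
\end{enumerate}
The upper bounds are attained by estimators that do not depend on $s$ or $L$.
\end{thm}

We turn to detection. Fix thresholds $\tau_1<\tau_0<0$ and put
\[
\cF_0:=\{u\in\cF:\e(u)\geq\tau_0\},\qquad\cF_1:=\{u\in\cF:\e(u)\leq\tau_1\}.
\]
We regard densities in $\cF_0$ as acceptable and those in $\cF_1$ as defective, and we assume that $\cF_1\neq\emptyset$. For $x>0$ and $f\in\cC$ consider the hypotheses
\[
\mathbf H_0:\ f_y\in\cF_0\text{ for all }y\in B,\qquad\quad\mathbf H_1:\ \frac{|\{y\in B:f_y\in\cF_1\}|}{|B|}\geq e^{-xK}.
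\]
The null hypothesis allows the mark density to vary. Define
\[
\kappa:=\inf\{t\geq1:\ u_0+t(u_1-u_0)\in\cF_1\text{ for some }u_0,u_1\in\cF_0\},\qquad\gamma_*:=\arcosh(2\kappa-1).
\]
The sets $\cF_0$ and $\cF_1$ are compact and disjoint, so $\kappa>1$. Since $\e(1)=0>\tau_0$, every $u\in\cF_1$ lies on the line through the points $1$ and $1+t(u-1)$ of $\cF_0$, for small $t>0$. Hence $0<\gamma_*<\infty$.

\begin{thm}\label{thm:test}
Let $\lambda=o(\ell)$. The infimum over all tests of the sum of the maximal error probabilities under $\mathbf H_0$ and $\mathbf H_1$ tends to $0$ if $x<\gamma_*$, and to $1$ if $x>\gamma_*$.
\end{thm}

At fixed intensity the critical volume fraction is thus $|B|^{-(\gamma_*+o(1))/\log\log|B|}$. In particular, for any fixed $\eps>0$, defects of total volume $|B|^{1-\eps}$ can escape every test.

\subsection{Proof of Theorem~\ref{thm:mean}}

It suffices to determine the approximation errors in Theorem~\ref{thm:general}.

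\begin{lemma}\label{lem:zero}
Let $a=0$. Then $\limsup_kk^2E_k(\e;\cD)\leq\beta(b-1)$. For every $\eps>0$ and all sufficiently large $L$, we have $\liminf_kk^2E_k(\e;\cF)\geq\beta(b-1-\eps)$.
\end{lemma}
\begin{proof}
The even function $t^2\psi(t^2)$ has a Lipschitz second derivative on $[-1,1]$. By (P2), $E_k(x\psi(x);[0,1])\leq Ck^{-3}$. Writing $\psi=(1-x)\psi+x\psi$, we obtain a polynomial $q$ of degree at most $k$ with
\begin{equation}\label{eq:weighted}
|\psi(x)-q(x)|\leq(1-x)\beta_{k-1}+Ck^{-3},\qquad0\leq x\leq1 .
\end{equation}
For $u\in\cD$ we have $\e(u)=b\int\psi(u/b)\,d\upsilon-\log b$ and $b\int(1-u/b)\,d\upsilon=b-1$. Replacing $\psi$ by $q$ therefore causes an error of at most $(b-1)\beta_{k-1}+Ck^{-3}$. This proves the first claim.

For the second, choose smooth functions $v_0,\ldots,v_m\colon M\to[0,b]$ with disjoint supports whose integrals $w_i$ satisfy
\[
w_0=1,\qquad w_i\leq\tfrac12\ \ (i\geq1),\qquad w_1+\cdots+w_m\geq b-1-\eps .
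\]
This is possible because $\upsilon(M)=1$. Let $X:=\{x\in[0,1]^m:w\cdot x\leq\frac34\}$, where $w=(w_1,\ldots,w_m)$. For large $L$, the densities $u_x:=(1-w\cdot x)v_0+\sum_{i\geq1}x_iv_i$, $x\in X$, belong to $\cF$. Moreover,
\[
\e(u_x)=\sum_{i=1}^mw_i\psi(x_i)+\psi(1-w\cdot x)+\text{an affine function of }x .
\]
By (P3), the middle term can be approximated on $X$ with exponentially small error. It is thus enough to bound from below $\varrho:=\sup_X|G|$, where $G(x)=\sum_iw_i\psi(x_i)-P(x)$ and $P$ is any polynomial of degree at most $k$. Extend $G$ by zero to $[0,1]^m$.

Let $\mu_0,\mu_1$ be given by (P1) for $\psi$ on $[0,1]$. By \eqref{eq:weighted},
\[
2\beta_k=\int(\psi-q)\,d(\mu_1-\mu_0)\leq\beta_{k-1}\Big(2-\int x\,d(\mu_0+\mu_1)\Big)+Ck^{-3}.
\]
In view of (P4), the means of $\mu_0$ and $\mu_1$ tend to zero. Put $\pi_i:=\mu_1^{\otimes i}\otimes\mu_0^{\otimes(m-i)}$, and compute $\int G\,d(\pi_i-\pi_{i-1})$ by integrating over $x_i$ first. With probability $1-o(1)$, the other coordinates satisfy $\sum_{j\neq i}w_jx_j\leq\frac14$. In that case the whole segment $0\leq x_i\leq1$ lies in $X$, and the inner integral equals $2w_i\beta_k$. Otherwise it is at least $-2\varrho$. Summing over $i$ gives
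\[
2\varrho\geq\int G\,d(\pi_m-\pi_0)\geq(1-o(1))\,2\beta_k\sum_{i=1}^mw_i-o(1)\varrho,
\]
uniformly in $P$. The second claim follows.
\end{proof}

\begin{lemma}\label{lem:positive}
Let $a>0$. If $L$ is large enough, both $E_k(\e;\cD)$ and $E_k(\e;\cF)$ equal $e^{-(\gamma+o(1))k}$.
\end{lemma}
\begin{proof}
The function $\psi$ is holomorphic inside the ellipse with foci $a,b$ that passes through $0$. When $[a,b]$ is mapped to $[-1,1]$, the sum of its semiaxes becomes $e^\gamma$. So (P3) gives $E_k(\e;\cF)\leq E_k(\e;\cD)\leq E_k(\psi;[a,b])\leq e^{-(\gamma-o(1))k}$.

Choose smooth $u_-,u_+\in\cD$ with $u_-=a$ and $u_+=b$ on a common small ball. For large $L$ they belong to $\cF$. Parametrize the segment between them by
\[
u_\vartheta:=\frac{1+\cos\vartheta}2u_++\frac{1-\cos\vartheta}2u_-=H^2|1+\zeta e^{i\vartheta}|^2,
\]
where $H:=(\sqrt{u_+}+\sqrt{u_-})/2$ and $\zeta:=(\sqrt{u_+}-\sqrt{u_-})/(2H)$. Note that $|\zeta|\leq e^{-\gamma}$, with equality on the ball. We have $\log|1+\zeta e^{i\vartheta}|^2=-2\sum_{r\geq1}(-\zeta)^r\cos(r\vartheta)/r$. Hence, for $r\geq2$, the coefficient of $\cos(r\vartheta)$ in $-\e(u_\vartheta)$ is
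\[
\int_M2H^2(-\zeta)^r\Big(\frac1{r(r-1)}-\frac{\zeta^2}{r(r+1)}\Big)d\upsilon .
\]
For even $r$ the integrand is nonnegative, and the ball contributes at least $cr^{-3}e^{-\gamma r}$. If $P$ has degree at most $k$, then $P(u_\vartheta)$ is a cosine polynomial of degree at most $k$. For $r>k$ the coefficient is therefore at most $2E_k(\e;\cF)$. Take the even $r$ in $\{k+1,k+2\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Insert Lemmas~\ref{lem:zero} and~\ref{lem:positive} into Theorem~\ref{thm:general}, use $k_-\sim K$ and $C^K\rho\to0$, and let $\eps\downarrow0$. The approximating polynomials in the two lemmas do not depend on $s$ or $L$, and neither does the estimator of Corollary~\ref{cor:poly}(ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:test}}

Let $T_k$ be the Chebyshev polynomial, so that $T_k(z)=\cosh(k\arcosh z)$ for $z\geq1$. The argument follows Rivlin and Shapiro's description \cite{RS61} of the fastest growth of polynomials outside a convex body. Note that $\cF_0$ is convex, because $\e$ is concave.

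Let $x<\gamma_*$, and choose $1<t<\kappa$ with $\gamma':=\arcosh(2t-1)>x$. The compact convex set $t\cF_0-(t-1)\cF_0$ is disjoint from $\cF_1$. For each $u\in\cF_1$ there is thus a continuous affine functional $l$ on $\BB$ with
\[
l(u)>t\max_{\cF_0}l-(t-1)\min_{\cF_0}l .
\]
It is not constant on $\cF_0$, since $u$ lies on a line through two points of $\cF_0$. Normalize it so that $l(\cF_0)=[-1,1]$. Then $l(u)>2t-1$. By compactness, there are finitely many such functionals $l_1,\ldots,l_m$ with $\max_il_i>2t-1$ on $\cF_1$. Put
\[
P:=\sum_{i=1}^mT_k(l_i)^2,\qquad k:=\lfloor k_-/2\rfloor .
\]
This polynomial is nonnegative, at most $m$ on $\cF_0$, at least $\frac14e^{2k\gamma'}$ on $\cF_1$, and at most $C^k$ on $\cD$. Under $\mathbf H_0$ we have $\overline P_f\leq m$. Under $\mathbf H_1$ we have $\overline P_f\geq\frac14e^{2k\gamma'-xK}\to\infty$. By Corollary~\ref{cor:poly}(ii), $\Exp|\widehat P-\overline P_f|\leq C^k\rho\to0$ uniformly on $\cC$. The test that rejects when $\widehat P>m+1$ therefore has vanishing error probabilities.

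Now let $x>\gamma_*$. Choose $u_0,u_1\in\cF_0$, $z_*>1$ and $\eps\in(0,1)$ such that the affine map $u(z):=u_0+\frac{1+z}2(u_1-u_0)$ satisfies $u(z_*)\in\cF_1$, and $\gamma':=\arcosh z_*$ satisfies $(1+\eps)\gamma'<x$. Let $k=k_+$ and $z_j:=\cos(j\pi/k)$ for $0\leq j\leq k$. By Lagrange interpolation there are numbers $c_j$ with $q(z_*)=\sum_jc_jq(z_j)$ for every polynomial $q$ of degree at most $k$. The sign of $c_j$ is $(-1)^j=T_k(z_j)$. Taking $q=1$ and $q=T_k$ gives
\[
S:=\sum_jc_j^+=1+\sum_jc_j^-\leq\sum_j|c_j|=T_k(z_*)\leq e^{k\gamma'} .
\]
Hence the probability measures
\[
\mu_0:=\frac1S\sum_jc_j^+\delta_{u(z_j)},\qquad\mu_1:=\frac1S\Big(\delta_{u(z_*)}+\sum_jc_j^-\delta_{u(z_j)}\Big)
\]
match to order $k_+$. Use them in \eqref{eq:prior}. Under the first prior $\mathbf H_0$ holds surely, because $\cF_0$ is convex and contains $1$. Under the second, the number of cubes with $U_Q=u(z_*)$ is binomial with mean at least $c|B|e^{-k\gamma'}$. This tends to infinity, as $K=o(\ell)$. With probability tending to one, the defects then occupy a volume fraction of at least $ce^{-k\gamma'}\geq e^{-xK}$, so that $\mathbf H_1$ holds. By Lemma~\ref{lem:match}, the sum of the maximal error probabilities of any test is at least $1-o(1)$. The trivial test attains the value $1$. \qed

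\end{document}
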